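\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\bsx}{\boldsymbol x}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}

\title{Universality of the entire spectrum and weak detection\\ in the subcritical spiked Wigner model without a noise density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real rank-one spiked Wigner matrices with signal-to-noise ratio less than one. The noise entries have bounded moments of all orders and common third and fourth moments, and they may be discrete. We couple all $N$ eigenvalues with an explicit deformation of the GOE eigenvalues so that the root mean square error is $O(N^{-1-c})$, which is below the eigenvalue spacing. This applies in particular to random sign matrices. We deduce that the test of Chung and Lee, known to be optimal among linear spectral statistics, is asymptotically optimal among all eigenvalue tests that tolerate average errors of size $N^{-1-c'}$ in the eigenvalues, for a small $c'>0$. The main step is a counting argument showing that the rounded eigenvalues leave enough randomness in the eigenvectors to take the place of a density for the noise.
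\end{abstract}

\section{Introduction}

Many procedures for finding a signal in a data matrix look only at its eigenvalues, and one would like to know how much such procedures can achieve. A standard model for this question is
\begin{equation}\label{eq:model}
M=\sqrt\lambda\,\bsx\bsx^T+H,
\end{equation}
where $\bsx\in\R^N$ is a unit vector, $H$ is a Wigner matrix, and $\lambda$ is the signal-to-noise ratio (SNR). For $\lambda>1$ an outlying eigenvalue reveals the signal. For $\lambda<1$ there is no outlier, and the signal moves a typical eigenvalue by order $1/N$, the distance between neighboring eigenvalues.

Chung and Lee \cite{CL} showed that these displacements can still be used for weak detection. Extending \cite{BL}, they proved a central limit theorem (CLT) for the linear spectral statistics (LSS) of $M$ and found the best test of this form. It is built from $\log\det((1+\lambda)I-\sqrt\lambda M)$, and its error depends on the noise only through two moments.

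For Gaussian noise, no function of the eigenvalues does better \cite{MRZ,BL,CL}; see \cite{EKJ} for tests that use the whole matrix and \cite{MW,NW} for efficient tests. For smooth non-Gaussian noise, the likelihood ratio of the whole matrix has been analyzed in \cite{PWBM,CLL,CHL}. It leads to better tests than the LSS of $M$, so it does not tell us what the eigenvalues of $M$ contain. The difference is greatest for discrete noise, where a delocalized signal of any strength can be read off the entries \cite[Theorem G.1]{PWBM}.

A lower bound for general eigenvalue tests requires the joint law of all $N$ eigenvalues at a resolution finer than $1/N$. For discrete entries, universality is proved by adding a small Gaussian component \cite{ESY,BEYY} and then removing it by comparison \cite{TV}. With the Gaussian component, the whole spectrum can be coupled with that of the Gaussian Orthogonal Ensemble (GOE) \cite{Bo}. The comparison step, however, applies to observables such as smooth functions of a small number of eigenvalues or resolvent traces. To our knowledge, no description of the entire spectrum below the spacing was available for discrete entries, even when $\lambda=0$.

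In this paper we give such a description, for real matrices with $\lambda<1$ under the moment conditions of Definition \ref{def:W}. Our results are the following.

\begin{itemize}
\item Universality: The eigenvalues of $M$ can be coupled with the GOE eigenvalues, shifted by an explicit smooth function divided by $N$, with root mean square error $O(N^{-1-c})$.
\item Sufficiency: To this accuracy, the spectrum can be generated from the Gaussian limits of the LSS by a rule that does not depend on the noise, the spike or the SNR.
\item Optimality: The test of \cite{CL} has the smallest limiting error among all eigenvalue tests that tolerate perturbations of the eigenvalues of average size $N^{-1-c'}$.
\end{itemize}

Some tolerance is necessary for discrete noise, because the exact spectrum then takes countably many values. Our accuracy is an average over the eigenvalues, and we make no claim about a prescribed single eigenvalue.

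The main difficulty is the following. Resampling one entry of $H$ moves each eigenvalue by about $N^{-3/2}$, so it moves the vector of eigenvalues by a full spacing in Euclidean norm. A function of all the eigenvalues that varies on a scale below the spacing therefore has no useful Taylor expansion in one entry. We instead condition on the rounded eigenvalues, which take only $e^{O(N\log N)}$ values. Alignment of the eigenvectors with a prescribed matrix is far less likely than the reciprocal of this number. Hence the displacement remains spread over very many directions after the conditioning, and it can be hidden in a Gaussian noise whose size in each coordinate is much smaller than the spacing. This shows that a short run of Dyson Brownian motion hardly changes the law of the spectrum.

The other steps adapt known ideas. We use the local relaxation of Erd\H os, Schlein and Yau \cite{ESY} in a two-scale form close to \cite{GOVW}. We also prove a CLT for the determinant of \cite{CL} at $N^{1-c}$ complex values of the SNR simultaneously, by the cumulant expansion as in \cite{HK} and a Stein interpolation as in \cite{LLW}.

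Section \ref{sec:prelim} contains definitions and known estimates. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. In Section \ref{sec:proof} we derive them from three propositions, two of which are proved in Sections \ref{sec:stat} and \ref{sec:CLT}. Section \ref{sec:concl} lists open problems, and two auxiliary lemmas are proved in the Appendix.

\subsubsection*{Notational remarks}

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\p(|X|>N^\epsilon Y)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$, and we use the same notation for deterministic $X$. An event holds with high probability if it fails with probability $O(N^{-D})$ for every $D$. All our variables have polynomially bounded moments, so such bounds pass to expectations. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbols $W_2$ and $\KL$ denote the quadratic Wasserstein distance and the relative entropy; for random vectors they refer to the laws. Estimates are uniform in $\bsx$ and in $\lambda\le\lambda_0$, for any fixed $\lambda_0<1$.

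\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Spiked Wigner matrix]\label{def:W}
A real symmetric $N\times N$ matrix $H$ is a Wigner matrix if the entries $H_{ij}$, $i\le j$, are independent and centered, $\E|\sqrt NH_{ij}|^p\le C_p$ for every $p$, and there are constants $w_2,w_3,w_4$ such that, for $i<j$,
\[
N\E H_{ij}^2=1,\qquad \big(N\E H_{ii}^2,\ N^{3/2}\E H_{ij}^3,\ N^2\E H_{ij}^4\big)=(w_2,w_3,w_4)+O(N^{-1/2}).
\]
A spiked Wigner matrix is a matrix \eqref{eq:model} with a deterministic unit vector $\bsx$.
\end{defn}

We always assume $0\le\lambda\le\lambda_0<1$ and put $\theta=\sqrt\lambda$. Let $\mu=\mu(M)=(\mu_1\ge\dots\ge\mu_N)$ be the eigenvalues of $M$, and $u_1,\dots,u_N$ its orthonormal eigenvectors. The GOE has $w_2=2$ and $w_4=3$. We denote its ordered eigenvalues by $\nu$ and their law by $q$.

Let $\rho(y)=\sqrt{(4-y^2)_+}/2\pi$, and define $\gamma=(\gamma_k)$ by $N\int_{\gamma_k}^2\rho=k-\frac12$. For $z\notin\R$ put $R(z)=(z-M)^{-1}$ and $\zeta(z)=\int\rho(y)(z-y)^{-1}\dd y$, so that $|\zeta|<1$ and $z=\zeta+1/\zeta$. The Chebyshev polynomials $U_\ell(y/2)$ of the second kind are orthonormal for $\rho$, and
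\begin{equation}\label{eq:cheb}
\frac1{z-y}=\sum_{\ell\ge1}U_{\ell-1}(y/2)\,\zeta^\ell\qquad(|y|\le2).
\end{equation}

\begin{lem}[Local law, rigidity and delocalization]\label{lem:local}
For deterministic real unit vectors $y,y'$, fixed $\epsilon>0$ and $|\im z|\ge N^{-1+\epsilon}$,
\[
\langle y,R(z)y'\rangle-\zeta\langle y,y'\rangle-\frac{\theta\zeta^2}{1-\theta\zeta}\langle y,\bsx\rangle\langle\bsx,y'\rangle\prec\big(N\min(|\im z|,1)\big)^{-1/2}.
\]
Moreover, $\mu_k-\gamma_k\prec N^{-2/3}\hat k^{-1/3}$ with $\hat k=\min(k,N+1-k)$, and $u_k(i)\prec N^{-1/2}$.
\end{lem}

For $\lambda=0$ see \cite{EYY,KY,BEKYY,HKR}. For $\lambda>0$ the local law follows from the Sherman--Morrison formula, and it implies delocalization. Rigidity follows from interlacing and the absence of an outlier \cite{KY}.

By rigidity, $|\mu-\gamma|\prec N^{-1/2}$, and the eigenvalue counting function is within $O_\prec(1)$ of that of $N\rho$. Thus, for $f$ with values in a normed space,
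\begin{equation}\label{eq:count}
\Big\|\sum_kf(\mu_k)-N\int f\rho\Big\|\prec\int_{-2.1}^{2.1}\|f'(y)\|\,\dd y .
\end{equation}

The next two lemmas are essentially known, and we prove them in the Appendix. The first uses an argument from \cite{NTV}. The second is the comparison of the Wasserstein and Zolotarev distances (see \cite{BB}). We call a function \emph{$1$-smooth} if its gradient is $1$-Lipschitz.

\begin{lem}\label{lem:gap}
For every $k<N$, $\p(\mu_k-\mu_{k+1}\le N^{-5/4})\prec N^{-1/4}$.
\end{lem}

\begin{lem}\label{lem:zol}
For square integrable random vectors $X,Y$ in a Euclidean space, there is a $1$-smooth $\phi$ with
\[
W_2(X,Y)^2\le4\big(\E\phi(X)-\E\phi(Y)\big),\qquad \E|\nabla\phi(X)|^2\le W_2(X,Y)^2 .
\]
If $X,Y\in\R^N$ have decreasing coordinates, $\phi$ can be chosen symmetric in its arguments.
\end{lem}

\section{Main Results}\label{sec:main}

We set $c_0=10^{-6}$; we have not tried to optimize this value. Let $S_1=\sum_k\nu_k$ and $S_2=\sum_k\nu_k^2-N$, and define the random function
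\begin{equation}\label{eq:v}
\begin{split}
v(y)={}&\sum_{\ell\ge1}\frac{\lambda^{\ell/2}}{\ell}U_{\ell-1}(y/2)+\frac{w_2-2}2\,y+\frac{w_4-3}4\,(y^3-2y)\\
&+\Big(\sqrt{\tfrac{w_2}2}-1\Big)S_1+\Big(\sqrt{\tfrac{w_4-1}2}-1\Big)\frac{S_2-1}2\,y .
\end{split}
\end{equation}
It is analytic near $[-2,2]$. Our first result describes all the eigenvalues at once.

\begin{thm}\label{thm:couple}
Let $M$ be a spiked Wigner matrix with $\lambda\le\lambda_0<1$. For large $N$, there is a coupling of $M$ with a GOE matrix such that
\[
\E\sum_{k=1}^N\Big(\mu_k-\nu_k-\frac{v(\gamma_k)}N\Big)^2\le N^{-1-c_0}.
\]
\end{thm}

In particular, the sum of the absolute values of all $N$ errors has expectation at most $N^{-c_0/2}$. For $\lambda=0$, a deterministic shift of this kind was found for the expectation of a single bulk eigenvalue in \cite{LS}.

Next, let $\xi=(\xi_\ell)_{\ell\ge1}$ be independent Gaussian variables with means and variances
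\begin{equation}\label{eq:xi}
\begin{gathered}
m_\ell=\lambda^{\ell/2}+\mathbf 1_{\ell\text{ even}}+(w_2-2)\mathbf 1_{\ell=2}+(w_4-3)\mathbf 1_{\ell=4},\\
s_1^2=w_2,\qquad s_2^2=2(w_4-1),\qquad s_\ell^2=2\ell\quad(\ell\ge3).
\end{gathered}
\end{equation}
By \cite{CL}, these are the limits of the LSS of the Chebyshev polynomials $2T_\ell(y/2)$, centered by the semicircle law.

\begin{thm}\label{thm:suff}
There is a Markov kernel $K_N$ from sequences to $\R^N$, depending only on $N$, such that for every spiked Wigner matrix with $\lambda\le\lambda_0<1$ and large $N$,
\[
W_2\big(\mu,K_N\xi\big)^2\le N^{-1-2c_0}.
\]
\end{thm}

We now test $\boldsymbol H_0:\lambda=0$ against $\boldsymbol H_1:\lambda=\omega$. An eigenvalue test is a measurable $\psi:\R^N\to[0,1]$, the probability of rejecting $\boldsymbol H_0$. It may depend on $\bsx$ and on the law of $H$. Its error at tolerance $r$ is
\[
\err_r(\psi)=\E_0\sup_{\|y-\mu\|_1\le r}\psi(y)+\E_1\sup_{\|y-\mu\|_1\le r}\big(1-\psi(y)\big).
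\]
Thus the reported eigenvalues may be wrong by $r/N$ on average.

\begin{thm}\label{thm:test}
Let $0<\omega<1$, $w_2>0$ and $w_4>1$. If $r_N\to0$ and $r_N\ge N^{-c_0/3}$, then
\[
\lim_{N\to\infty}\inf_\psi\err_{r_N}(\psi)=\erfc\left(\frac14\sqrt{-\log(1-\omega)+\Big(\frac2{w_2}-1\Big)\omega+\Big(\frac1{w_4-1}-\frac12\Big)\omega^2}\right),
\]
and the LSS test of \cite{CL} attains this limit.
\end{thm}

\begin{proof}
Under either hypothesis, Theorem \ref{thm:suff} and Markov's inequality give a coupling with $\|\mu-K_N\xi\|_1\le r_N$ with probability $1-o(1)$. Hence $\err_{r_N}(\psi)+o(1)$ is at least the error of the randomized test $\psi(K_N\xi)$ based on $\xi$. The two laws of $\xi$ differ by a shift whose squared Cameron--Martin norm is $d^2=\sum_\ell\omega^\ell/s_\ell^2$. Every test between them has error at least $\erfc(d/\sqrt8)$, which is the stated value.

The test of \cite{CL} has this limiting error at tolerance zero \cite[Theorem 3.2]{CL}. Its statistic is the LSS of a function that is Lipschitz near $[-2,2]$, so the perturbation changes it by $O(r_N)$. Its limiting laws are continuous, and the limiting error is therefore unchanged.
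\end{proof}

If $w_2=0$ or $w_4=1$, then $\Tr M$ or $\Tr M^2$ detects the signal reliably, as noted in \cite{CL}. Theorems \ref{thm:couple} and \ref{thm:suff} include these cases.

\section{Examples}\label{sec:ex}

\subsection{Noise with three values}

Let $\sqrt NH_{ij}$ equal $\pm\sqrt3$ with probability $\frac16$ each and $0$ otherwise, with an extra factor $\sqrt2$ on the diagonal. Then $w_2=2$ and $w_4=3$. For $\lambda=0$ we have $v=0$, so $H$ can be coupled with a GOE matrix in such a way that $\sum_k|\mu_k-\nu_k|\to0$ in probability.

If $\bsx$ is uniform on the sphere, the exact eigenvalues detect the spike with vanishing error at any SNR, since under $\boldsymbol H_0$ they lie in a finite set. Theorem \ref{thm:test} holds for this random spike as well, by conditioning on it in the proof. At tolerance $r_N$ the best limiting error is thus $\erfc(\frac14\sqrt{-\log(1-\omega)})$, as for Gaussian noise.

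\subsection{Sign matrices and block models}

For a random sign matrix with zero diagonal and $\lambda=0$, we have $w_2=0$, $w_4=1$, and
\[
v(y)=-\tfrac12y^3-S_1-\tfrac12(S_2-1)y .
\]
More generally, let $A$ be the $\pm1$ adjacency matrix of a two-block model with labels $\sqrt Nx_i=\pm1$ and edge probabilities $\frac12(1\pm\sqrt{\lambda/N})$. Then $(A/\sqrt N+\theta I/N)/\sqrt{1-\lambda/N}$ satisfies Definition \ref{def:W}. The coupling therefore holds for $A/\sqrt N$, with $\sum_{\ell\ge3}\lambda^{\ell/2}U_{\ell-1}(y/2)/\ell$ added to this $v$.

\section{Proof of Theorem \ref{thm:couple} and Theorem \ref{thm:suff}}\label{sec:proof}

\subsection{Three propositions}

Throughout the rest of the paper we fix
\[
b=10^{-4},\qquad T=N^{-1+2b},\qquad\eta=N^{-1+b},\qquad\kappa=N^{-b/32}.
\]
For a symmetric matrix $A$, let $A_t=e^{-t/2}A+\sqrt{1-e^{-t}}\,G$, where $G$ is an independent GOE matrix.

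\begin{prop}\label{prop:stat}
We have $W_2(\mu(M),\mu(M_T))^2\prec N^{-1-2b}$ and $\KL(\mu(M_T)\,\|\,q)\prec N^{1-2b}$.
\end{prop}

Let $E_j$ run over the points of $\eta\mathbb Z$ with $\rho(E_j)\ge\kappa$, and put $z_j=E_j+\ii\eta$ and $\zeta_j=\zeta(z_j)$. Let $\HH$ be the real Hilbert space of complex functions on the set $\{\ii\kappa\}\cup\{\zeta_j\}$, with
\[
\|F\|_\HH^2=|F(\ii\kappa)|^2+\eta\sum_j|F(\zeta_j)|^2\le C\max|F|^2 .
\]
Its dimension is $O(1/\eta)$. For $y\in\R^N$ define
\[
L_y(\zeta)=-\sum_k\log(1-\zeta y_k+\zeta^2)+\frac{N\zeta^2}2,\qquad \Gamma_\xi(\zeta)=\sum_{\ell\ge1}\xi_\ell\frac{\zeta^\ell}\ell,
\]
where the logarithms are continued along rays from $0$. The last term of $L_y$ is the centering by the semicircle law. At $\zeta=\sqrt\omega$, $L_\mu$ is the determinant statistic of \cite{CL}.

\begin{prop}\label{prop:CLT}
In $\HH$, we have $W_2(L_\mu,\Gamma_\xi)\prec\kappa^5$.
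\end{prop}

Let $\Omega$ be the convex set of decreasing $y\in\R^N$ with $|y_k-\gamma_k|\le\kappa^{-1/8}N^{-2/3}\hat k^{-1/3}$ for all $k$, and let $q_\Omega$ be $q$ conditioned on $\Omega$.

\begin{prop}\label{prop:two}
There is a Markov kernel $\mathcal K$ from $\HH$ to $\Omega$, depending only on $N$, such that for all random $y\in\Omega$ and $F\in\HH$,
\[
N\,W_2(y,\mathcal KF)^2\le C\kappa^{-2}\big(\eta\KL(y\,\|\,q_\Omega)+W_2(L_y,F)^2\big)+C\kappa^{3/4}.
\]
\end{prop}

\begin{proof}
The density of $q$ is proportional to $e^{-\mathcal U}$, where $\mathcal U(y)=\frac N4|y|^2-\sum_{k<l}\log(y_k-y_l)$. Hence
\[
\nabla^2\mathcal U(y)[h,h]\ge\sum_{k<l}\frac{(h_k-h_l)^2}{(y_k-y_l)^2}.
\]
Call $k$ a bulk index if $\rho(\gamma_k)\ge\kappa$, and an edge index otherwise. Recall that $\rho(\gamma_k)$ is comparable to $(\hat k/N)^{1/3}$. Put $P_{jl}=\eta/(N|\gamma_l-z_j|^2)$. The row sums $p_j=\sum_lP_{jl}$ lie between $c\kappa$ and $C$.

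Each bulk index $k$ has a $j$ with $|\gamma_k-E_j|\le\eta$, and each $j$ serves at most $CN\eta$ indices. For $y\in\Omega$ and any $l$ we have $|y_l-\gamma_l|\le\frac12|\gamma_l-z_j|$. Indeed, the left side is $o(\eta)$ if $\rho(\gamma_l)\ge\kappa/2$, and otherwise $|\gamma_l-z_j|\ge c\kappa^2$. Thus $P_{jl}\le C\eta/(N(y_k-y_l)^2)$ for $l\ne k$. Summing
\[
p_j^2h_k^2\le2(Ph)_j^2+2p_j\sum_lP_{jl}(h_k-h_l)^2
\]
over bulk $k$, we obtain on $\Omega$
\begin{equation}\label{eq:convex}
c|h|^2\le|Qh|^2+\tau^2\nabla^2\mathcal U[h,h],\qquad Qh:=\Big(\frac{\sqrt{N\eta}}\kappa Ph,\ (h_k)_{k\text{ edge}}\Big),\quad\tau^2:=\frac\eta{N\kappa^2}.
\end{equation}

For a vector $Y$, let $q_Y$ be the law on $\Omega$ with density proportional to $\exp(-\mathcal U(y)-|Q(y-\gamma)-Y|^2/2\tau^2)$. By \eqref{eq:convex} it satisfies Talagrand's transport inequality $W_2(\cdot,q_Y)^2\le C\tau^2\KL(\cdot\,\|\,q_Y)$. By the Brascamp--Lieb inequality, the covariance of $Qy$ under $q_Y$ is at most $\tau^2I$. (See \cite{BoL} for both.) Since the $q_Y$ form an exponential family, the covariance bound gives $\KL(q_Y\|q_{Y'})\le|Y-Y'|^2/2\tau^2$, and so
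\begin{equation}\label{eq:lip}
W_2(q_Y,q_{Y'})\le C|Y-Y'|.
\end{equation}

Now let $Y=Q(y-\gamma)+\tau g$ with an independent standard Gaussian $g$. If $y$ had law $q_\Omega$, its conditional law given $Y$ would be $q_Y$. The chain rule for relative entropy and the transport inequality therefore give
\begin{equation}\label{eq:chain}
W_2(y,\E q_Y)^2\le C\tau^2\KL(y\,\|\,q_\Omega).
\end{equation}

Finally, for $F\in\HH$ let $Y_0(F)$ have coordinates $\kappa^{-1}\sqrt{\eta/N}\,\im(L_\gamma-F)(\zeta_j)$, followed by zeros in the edge coordinates. This map is $\kappa^{-1}N^{-1/2}$-Lipschitz. For $y\in\Omega$, Taylor's formula gives
\[
\big|\im(L_\gamma-L_y)(\zeta_j)-N(P(y-\gamma))_j\big|\le C\sum_l\frac{(y_l-\gamma_l)^2}{|\gamma_l-z_j|^2}\le\frac{C\kappa^{-3}}{N\eta}.
\]
Edge indices have $\hat k\le CN\kappa^3$, so they contribute at most $C\kappa^{3/4}/N$ to $|y-\gamma|^2$. Hence $|Q(y-\gamma)-Y_0(L_y)|^2\le C\kappa^{3/4}/N$. Define $\mathcal KF$ to be a sample from $q_{Y_0(F)+\tau g}$. The claim follows from \eqref{eq:lip} and \eqref{eq:chain}.
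\end{proof}

\subsection{Proof of Theorem \ref{thm:suff}}

Let $K_N\xi=\mathcal K\Gamma_\xi$. The matrix $M_T$ satisfies Definition \ref{def:W} with the same $w_2,w_3,w_4$ and with SNR $e^{-T}\lambda$. This change of SNR moves $\Gamma_\xi$ by $O(T)$. By rigidity, $\mu(M_T)\in\Omega$ with high probability. Let $y$ be $\mu(M_T)$ conditioned on this event. By the chain rule, $\KL(y\|q_\Omega)\le2\KL(\mu(M_T)\|q)$. The three propositions give
\[
N\,W_2(\mu,K_N\xi)^2\prec N^{-2b}+\kappa^{-2}(N^{-b}+\kappa^{10})+\kappa^{3/4}\prec\kappa^{3/4}.
\]
Since $3b/128>2c_0$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:couple}}

Round $S_1,S_2$ in \eqref{eq:v} to multiples of $1/N$, and put $y_k=\nu_k+v(\nu_k)/N$. Neither the rounding nor the use of $\nu_k$ for $\gamma_k$ matters at our accuracy. We condition on the event, of high probability, that $\nu,y\in\Omega$ and $|S_1|,|S_2|\le\kappa^{-1}$. By Theorem \ref{thm:suff}, it suffices to show $N\,W_2(y,\mathcal K\Gamma_\xi)^2\prec\kappa^{3/4}$. We use Proposition \ref{prop:two}.

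There are at most $N^3$ possible functions $v$, each with $C^2$ norm $O(\kappa^{-1})$. For a fixed one, the map $\nu\mapsto y$ is injective with Jacobian $e^{O(1/\kappa)}$, and
\[
\mathcal U(y)-\mathcal U(\nu)=\frac12\sum_k\nu_kv(\nu_k)-\frac1{2N}\sum_{k\ne l}\frac{v(\nu_k)-v(\nu_l)}{\nu_k-\nu_l}+O(\kappa^{-2})=O(\kappa^{-2}).
\]
In the last step we replaced the sums by integrals against $\rho$. These cancel, because the principal value of $\int\rho(s)(t-s)^{-1}\dd s$ is $t/2$ on $[-2,2]$. So the density of $y$ with respect to $q_\Omega$ is at most $2N^3e^{C\kappa^{-2}}$, and $\KL(y\|q_\Omega)\le C\kappa^{-2}$.

Write $v(t)=\sum_\ell v_\ell U_{\ell-1}(t/2)/\ell$. By Taylor's formula, \eqref{eq:count} and \eqref{eq:cheb},
\[
L_y(\zeta)=L_\nu(\zeta)+\sum_\ell v_\ell\frac{\zeta^\ell}\ell+O_\prec\Big(\frac1{N\eta}\Big).
\]
By Proposition \ref{prop:CLT}, $L_\nu$ can be coupled within $O_\prec(\kappa^5)$ in $L^2$ to $\Gamma_{\xi^0}$, where $\xi^0$ is the sequence \eqref{eq:xi} of the GOE. The power series $L_\nu(\zeta)=S_1\zeta+S_2\zeta^2/2+\cdots$ has real coefficients and is $O_\prec(1)$ for $|\zeta|\le\frac12$. Taking imaginary and real parts at $\zeta=\ii\kappa$, we see that $S_1-\xi_1^0$ and $S_2-\xi_2^0$ have $L^2$ norm $O_\prec(\kappa^2)$. If $S_1,S_2$ are replaced by $\xi^0_1,\xi^0_2$ in \eqref{eq:v}, then $(\xi_\ell^0+v_\ell)$ has exactly the law of $\xi$. Hence $W_2(L_y,\Gamma_\xi)\prec\kappa^2$, which completes the proof. \qed

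\section{Approximate Stationarity of the Spectrum}\label{sec:stat}

In this section we prove Proposition \ref{prop:stat}.

\subsection{Reduction to the generator}

The law of $\mu(A_t)$ depends on $A$ only through $\mu(A)$, and $q$ is stationary. Start two flows from diagonal matrices. The Hoffman--Wielandt inequality and the formula for the relative entropy of two Gaussians give
\begin{equation}\label{eq:contract}
W_2(\mu(A_t),q)\le W_2(\mu(A),q),\qquad\KL(\mu(A_t)\|q)\le\frac N{4t}W_2(\mu(A),q)^2 .
\end{equation}
By rigidity $W_2(\mu,q)\prec N^{-1/2}$, and the entropy bound in Proposition \ref{prop:stat} follows.

Let $\phi$ be the symmetric function of Lemma \ref{lem:zol} for $\mu(M)$ and $\mu(M_T)$. By that lemma, \eqref{eq:contract} and rigidity, $|\nabla\phi(\gamma)|\prec N^{-1/2}$. A symmetric convex function of the eigenvalues is a convex function of the matrix \cite{Da}. Applying this to $\frac12|y|^2\pm\phi(y)$, we see that $A\mapsto\phi(\mu(A))$ is $1$-smooth.

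For $0<t\le T$ put $F(A)=\E\phi(\mu(A_t))$ and $f(y)=F(\diag y)$, so that $F(A)=f(\mu(A))$. Both functions are infinitely differentiable and $1$-smooth. By \eqref{eq:contract} with $A=\diag\gamma$, we have $|\nabla f(\gamma)|\prec N^{-1/2}$, and hence
\begin{equation}\label{eq:grad}
|\nabla F(M)|=|\nabla f(\mu)|\prec N^{-1/2}.
\end{equation}
Averaging first over the off-diagonal part of $G$, we can write
\begin{equation}\label{eq:smooth}
f(y)=\E\,\tilde\phi(y+\sigma g),\qquad\sigma^2=2(e^t-1)/N,
\end{equation}
with a $1$-smooth $\tilde\phi$ and a standard Gaussian $g\in\R^N$. In particular, $\nabla^2f$ is $\sigma^{-1}$-Lipschitz in operator norm.

Let $\partial_{ij}$ be the derivative in the entry $A_{ij}=A_{ji}$. The generator of the flow is
\[
\mathcal A=\frac1{2N}\sum_{i\le j}(1+\delta_{ij})\partial_{ij}^2-\frac12\sum_{i\le j}A_{ij}\partial_{ij},
\]
and $\frac{\dd}{\dd t}\E\phi(\mu(M_t))=\E\mathcal AF(M)$. By integration over $t$, it is enough to prove
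\begin{equation}\label{eq:goal}
\E\mathcal AF(M)\prec1\quad(0<t\le T),\qquad\E\mathcal AF(M)\prec N^{-4b}\quad(N^{-1-2b}\le t\le T).
\end{equation}

\subsection{Changing one entry}

Fix $i\le j$, and let $\Delta=\partial_{ij}A$ be the corresponding symmetric $0$--$1$ matrix. Put $\Delta_{kl}=\langle u_k,\Delta u_l\rangle$ and $V=\sqrt N(\Delta_{kk})_{k}\in\R^N$. By delocalization, $\Delta_{kl}\prec N^{-1}$ and $|V|\prec1$. With $f_k=\partial_kf(\mu)$, the second derivative formula for spectral functions \cite{LeS} reads
\begin{equation}\label{eq:second}
N\partial_{ij}^2F(M)=\nabla^2f(\mu)[V,V]+N\sum_{k\ne l}D_{kl}\Delta_{kl}^2,\qquad D_{kl}=\frac{f_k-f_l}{\mu_k-\mu_l},
\end{equation}
where $D_{kl}$ is extended by continuity. Since $f$ is symmetric and $1$-smooth, $|D_{kl}|\le1$. Therefore
\[
|D_{kl}|\le2\big(|f_k|+|f_l|+N^{-1}\big)J_{kl},\qquad J_{kl}:=(|\mu_k-\mu_l|+N^{-1})^{-1}.
\]
By rigidity, the row sums of $J$, and hence $\|J\|$, are $O_\prec(N)$. With \eqref{eq:grad} this gives, simultaneously for all sets $S$ of indices,
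\begin{equation}\label{eq:DS}
\frac1N\sum_{k\in S}\sum_{l\ne k}|D_{kl}|\prec\sqrt{|S|/N}.
\end{equation}
In particular $\partial_{ij}^2F(M)\prec N^{-1}$. Together with \eqref{eq:grad} and $|M|\prec\sqrt N$, this proves the first part of \eqref{eq:goal}.

From now on $t\ge N^{-1-2b}$, so that $\sigma\ge N^{-1-b}$. By the same bounds, the diagonal entries and the spike contribute $O_\prec(N^{-1/2})$ to $\mathcal AF(M)$. For $i<j$, let $H_{ij}^*$ be an independent variable with the zero-bias law of $H_{ij}$ \cite{GR}, defined by $\E H_{ij}\chi(H_{ij})=N^{-1}\E\chi'(H_{ij}^*)$ for smooth $\chi$. Taking powers for $\chi$ shows that $h:=H_{ij}^*-H_{ij}\prec N^{-1/2}$. We now let the pair $i<j$ be uniformly random and independent of $M$. Then
\begin{equation}\label{eq:stein}
\E\mathcal AF(M)=\frac{N-1}4\,\E\big[\partial_{ij}^2F(M)-\partial_{ij}^2F(M+h\Delta)\big]+O_\prec(N^{-1/2}).
\end{equation}

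Consider $M+s\Delta$ for $|s|\le|h|$. By the resolvent expansion, its resolvent entries remain bounded at $\im z=N^{-1+\epsilon}$, so delocalization holds uniformly in $s$. Each eigenvalue therefore moves by $O_\prec(N^{-3/2})$, and $\nabla f$ changes by $O_\prec(N^{-1})$ in norm.

Let $S$ be the set of $k$ for which another eigenvalue of $M$ lies within $N^{-5/4}$ of $\mu_k$, and put $\varepsilon=N^{-1/4}+\sqrt{|S|/N}$. By Lemma \ref{lem:gap}, $\E\varepsilon\prec N^{-1/8}$. For $k\notin S$ the eigenvalue stays simple, and for every coordinate $m$,
\[
\frac{\dd}{\dd s}u_k(m)=\sum_{l\ne k}\frac{\Delta_{kl}\,u_l(m)}{\mu_k-\mu_l}\prec N^{-3/2}N^{5/4}.
\]
Hence $\Delta_{kl}$ changes by $O_\prec(N^{-5/4})$ when $k,l\notin S$. For such $k\neq l$ we also have $|\mu_k-\mu_l|^{-1}\le2N^{1/4}J_{kl}$. Using primes for values at $s=h$, we get
\[
\frac1N\sum_{k\ne l;\ k,l\notin S}|D_{kl}'-D_{kl}|\prec N^{-3/4}\sum_{k,l}J_{kl}\big(|f_k'-f_k|+N^{-3/2}\big)\prec N^{-1/4}.
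\]
The terms with an index in $S$ are bounded by \eqref{eq:DS}, which also holds at $s=h$. Thus the last term of \eqref{eq:second} changes by $O_\prec(\varepsilon)$.

The same estimates show that $V$ changes by $O_\prec(\varepsilon)$ in norm along the segment. Integrating in $s$, we find $|\mu'-\mu-\sigma\beta V|\prec\varepsilon/N$, where $\beta:=h/(\sigma\sqrt N)\prec N^b$. Let $Z$ be $\mu$ rounded to the lattice $N^{-2}\mathbb Z^N$. Since $\nabla^2f$ is $\sigma^{-1}$-Lipschitz, \eqref{eq:stein} gives
\begin{equation}\label{eq:core}
|\E\mathcal AF(M)|\le\Big|\E\big(\nabla^2f(Z+\sigma\beta V)-\nabla^2f(Z)\big)[V,V]\Big|+O_\prec(N^{b-1/8}).
\end{equation}
The displacement $\sigma\beta V$ can be much longer than the smoothing scale $\sigma$. The remaining term is small only because of the average over $V$ given $Z$.

\subsection{The displacement given the eigenvalues}

Put $a=N^{-10b}$ and $n=\lceil e^{\sqrt N}\rceil$, and fix $0<\epsilon<b/10$. Let $\mathcal G$ be the event, of high probability, that all $|H_{ij}|$ and $|u_k(i)|$ are at most $N^{-1/2+\epsilon}$ and all $|\mu_k-\gamma_k|$ are at most $N^{-1/2}$. Recall that $V_k=2\sqrt Nu_k(i)u_k(j)$, so $|V|\le2N^\epsilon$ on $\mathcal G$.

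The following lemma says that even a very long list of guesses, made from the eigenvalues, is unlikely to contain a vector correlated with $V$.

\begin{lem}\label{lem:list}
To each value $z$ of $Z$ assign a set $\mathcal V(z)$ of at most $n$ vectors of norm at most $2N^\epsilon$. For large $N$, uniformly in the assignment,
\[
\p\Big(\mathcal G\text{ holds and }\max_{y\in\mathcal V(Z)}|\langle V,y\rangle|>a\Big)\le2a .
\]
\end{lem}

\begin{proof}
Suppose that $M$ satisfies $\mathcal G$ and that the maximum exceeds $a$ for more than a fraction $a$ of the pairs. We show that such $M$ have probability at most $e^{-N}$.

\emph{Step 1: a small family of matrices.} For some $i$, the maximum exceeds $a$ for at least $a(N-1)$ values of $j$. Round the numbers $u_k(i)$ to multiples $\tilde u_k$ of $N^{-2}$. Form a matrix $B$ as follows. For each of these $j$, row $j$ of $B$ is $\pm(2\sqrt N\tilde u_ky_k)_k$, where $y\in\mathcal V(Z)$ attains the maximum and the sign is that of $\langle V,y\rangle$. The other rows vanish. Then
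\[
\sum_{j,k}B_{jk}u_k(j)\ge a^2N/2,\qquad|B|^2\le25N^{1+4\epsilon}.
\]
The matrix $B$ is determined by $Z$, by $\tilde u$, and by one of $2n+1$ choices for each row. It therefore belongs to a deterministic family of at most $(CN^2)^{2N}(2n+1)^N\le\exp(2N^{3/2})$ matrices.

Remove from $B$ its singular values larger than $a^{-3}$. The removed part has nuclear norm at most $a^3|B|^2\le a^2N/4$. The columns $b_k$ of the remaining matrix, whose operator norm is at most $a^{-3}$, thus satisfy $\sum_k\langle u_k,b_k\rangle\ge a^2N/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:align}
\sum_k\langle u_k,b_k\rangle^2\ge a^4N/16 .
\end{equation}
It remains to show that, for fixed $(b_k)$, the event that $\mathcal G$ and \eqref{eq:align} hold has probability at most $\exp(-N^{1.9})$.

\emph{Step 2: concentration.} Put $\delta=a^{11}=N^{-0.011}$. Divide $[-2,2]$ into $O(1/\delta)$ intervals $I$ of length at most $\delta$. Let $z_I$ be the midpoint of $I$ plus $\ii\delta$, and let $A_I=a^6\sum_{\gamma_k\in I}b_kb_k^T$. Then $A_I$ is positive semidefinite, $\|A_I\|\le1$ and $\Tr A_I\le C\delta N$. On $\mathcal G$, the spectral theorem gives
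\begin{equation}\label{eq:res}
\sum_k\langle u_k,b_k\rangle^2\le2\delta a^{-6}\sum_I\chi_I(H),\qquad\chi_I(H):=-\im\Tr\big(R(z_I)A_I\big).
\end{equation}
By the local law, $\chi_I\le C\delta N$ with high probability.

Condition on all $|H_{ij}|$ being at most $N^{-1/2+\epsilon}$; the entries remain independent. The gradient of $\chi_I$ has norm at most $\sqrt N\delta^{-2}$, and its Hessian has norm at most $2\delta^{-3}$. On this cube, both $\chi_I(H)+\delta^{-3}|H|^2$ and $\delta^{-3}|H|^2$ are therefore convex and $C\delta^{-3}N^{1/2+\epsilon}$-Lipschitz. We apply Talagrand's concentration inequality for convex functions, as in \cite{GZ}. Each of the two functions is within $\delta N$ of its median, except with probability $4\exp(-c\delta^8N^{2-4\epsilon})$. Hence $\chi_I\le C\delta N$ for all $I$, except with probability $\exp(-N^{1.9})$. In that case \eqref{eq:res} is at most $Ca^5N$, which excludes \eqref{eq:align}.
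\end{proof}

\subsection{Proof of Proposition \ref{prop:stat}}

Set $V=0$ outside $\mathcal G$, and $\beta=0$ if $|\beta|>N^{b+\epsilon}$. This changes \eqref{eq:core} negligibly. Let $(V',\beta')$ be a conditionally independent copy of $(V,\beta)$ given $Z$. Call $V$ \emph{heavy} if
\[
\p\big(|\langle V,V'\rangle|>a\,\big|\,V,Z\big)>1/n,
\]
and \emph{light} otherwise. A list of $n$ independent copies of $V'$ has overlap greater than $a$ with a given heavy $V$ with probability at least $\frac12$. So for each value of $Z$ some fixed list captures half of the conditional probability of the heavy vectors. By Lemma \ref{lem:list}, $\p(V\text{ is heavy})\le4a$. The heavy vectors thus contribute $O(aN^{2\epsilon})$ to \eqref{eq:core}.

By \eqref{eq:smooth} and a Gaussian change of measure, the light vectors contribute $\E\Tr[\nabla^2\tilde\phi(Z+\sigma g)\,\Xi]$, where
\[
\Xi=\E\Big[\mathbf 1_{V\text{ light}}\,VV^T\big(e^{\beta\langle V,g\rangle-\beta^2|V|^2/2}-1\big)\,\Big|\,Z,g\Big].
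\]
Since $|\nabla^2\tilde\phi|\le\sqrt N$, this is at most $(N\E|\Xi|^2)^{1/2}$ in absolute value. Integrating over $g$,
\[
\E|\Xi|^2=\E\Big[\mathbf 1_{V,V'\text{ light}}\,\langle V,V'\rangle^2\big(e^{\beta\beta'\langle V,V'\rangle}-1\big)\Big].
\]
By lightness, overlaps larger than $a$ contribute at most $e^{N^{3b}}/n$, which is negligible. The other overlaps contribute at most $2N^{2b+2\epsilon}a\,\E\langle V,V'\rangle^2$.

For $y\in\R^N$, the number $\langle V,y\rangle$ is either zero or $2\sqrt N$ times the $(i,j)$ entry of $\sum_ky_ku_ku_k^T$, a matrix of Frobenius norm $|y|$. Averaging over the pair $i<j$ gives $\E[\langle V,y\rangle^2\,|\,M]\le4|y|^2/(N-1)$. Hence $\E\langle V,V'\rangle^2\le CN^{-1+2\epsilon}$. As $\epsilon$ is arbitrary,
\[
\E\mathcal AF(M)\prec a+N^b\sqrt a+N^{b-1/8}\prec N^{-4b}.
\]
This proves \eqref{eq:goal} and the proposition. \qed

\section{Central Limit Theorem}\label{sec:CLT}

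In this section we prove Proposition \ref{prop:CLT}.

\subsection{Interpolation}

Take the function of Lemma \ref{lem:zol} for $L_\mu$ and $\Gamma_\xi$, and let $\Phi$ be its convolution with the centered Gaussian of covariance $\eta\kappa^{10}I$ on $\HH$. Since $\dim\HH=O(1/\eta)$, the convolution changes the function by $O(\kappa^{10})$. It thus suffices to show $\E\Phi(L_\mu)-\E\Phi(\Gamma_\xi)\prec\kappa^{10}$. As multilinear forms,
\begin{equation}\label{eq:derivs}
\|\nabla^k\Phi\|\le C_k(\eta\kappa^{10})^{-(k-2)/2}=C_k(\sqrt N\kappa^{11})^{k-2}\qquad(k\ge2).
\end{equation}
With independent standard Gaussians $g_\ell$, define for $0\le r\le1$
\[
X_r(\zeta)=L_\mu(r\zeta)+\sum_{\ell\ge1}\Big((1-r^\ell)m_\ell+\sqrt{1-r^{2\ell}}\,s_\ell g_\ell\Big)\frac{\zeta^\ell}\ell .
\]
By \eqref{eq:count} and the bound $1-|\zeta_j|\ge c\eta$, we have $\|X_r\|_\HH\prec1$. The gradient bound in Lemma \ref{lem:zol} then gives $\|\nabla\Phi(X_r)\|\prec1$. Moreover $X_1=L_\mu$, and $X_{1/N}$ is within $O_\prec(1/N)$ of $X_0$, which has the law of $\Gamma_\xi$.

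Fix $r\in[1/N,1)$. Below, $z=r\zeta+1/(r\zeta)$, $R=R(z)$, $L=L_\mu(r\zeta)$ and $e_\ell=(r\zeta)^\ell$ are regarded as functions of $\zeta$, and derivatives of $\Phi$ are taken at $X_r$. Gaussian integration by parts gives
\begin{equation}\label{eq:flow}
r\frac{\dd}{\dd r}\E\Phi(X_r)=\E\nabla\Phi\Big[r\partial_rL-\sum_\ell m_\ell e_\ell\Big]-\sum_\ell\frac{s_\ell^2}\ell\,\E\nabla^2\Phi[e_\ell,e_\ell].
\end{equation}
Since $|\im\zeta_j|\ge c\kappa$, we have $|\im z|\ge\delta:=\eta+c\kappa(1-r)$ at every point. As $\int_{1/N}^1\dd r/(r\delta)\prec\kappa^{-1}$, it suffices to show that \eqref{eq:flow} is $O_\prec(\kappa^{11}/\delta)$. We call terms of this size \emph{negligible}. They include $(N\delta)^{-1/2}$, $N^{-1/2}\delta^{-1}$ and $N^{-1}\delta^{-2}$.

Direct differentiation gives $r\partial_rL=(e_1^{-1}-e_1)(\Tr R-Ne_1)$. Using $z\Tr R-N=\Tr MR$, we rewrite this as
\begin{equation}\label{eq:loop}
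r\partial_rL=\Tr HR-\frac{(\Tr R)^2}N+\theta\langle\bsx,R\bsx\rangle+\frac{(\Tr R-Ne_1)^2}N .
\end{equation}
The last term is negligible by \eqref{eq:count}. By Lemma \ref{lem:local}, the third term is $\sum_\ell\theta^\ell e_\ell$ up to a negligible error.

\subsection{Cumulant expansion}

With $\Delta$ as in Section \ref{sec:stat}, we have $\partial_{ij}^nL=(n-1)!\Tr(R\Delta)^n$. In particular,
\[
\nabla\Phi[\Tr HR]=\sum_{i\le j}H_{ij}\,\partial_{ij}\big(\Phi(X_r)\big).
\]
The cumulant expansion (see \cite{HK}) writes the expectation of each summand as
\[
\sum_{p\ge2}\frac{\mathcal C_p(H_{ij})}{(p-1)!}\,\E\,\partial_{ij}^p\big(\Phi(X_r)\big),
\]
where $\mathcal C_p$ is the $p$-th cumulant. We stop with a remainder of order $p=5$ for $i<j$, and of order $p=3$ for $i=j$. Up to $O(N^{-D})$, the remainder is bounded by $CN^{-p/2}$ times the expected supremum of the $p$-th derivative over $|H_{ij}|\le N^{-1/2+\epsilon}$. The bounds below hold uniformly over this range, by the resolvent expansion.

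Put $\Lambda_{ij}=(N\delta)^{-1/2}+x_i^2+x_j^2$. By Lemma \ref{lem:local}, both $R_{ij}$ for $i\ne j$ and $R_{ii}-e_1$ are $O_\prec(\Lambda_{ij})$. The average of $\Lambda_{ij}^2$ over $i,j$ is $O(1/(N\delta))$. For $i<j$,
\[
\partial_{ij}L=2R_{ij},\quad\partial_{ij}^2L=2R_{ii}R_{jj}+2R_{ij}^2,\quad\partial_{ij}^3L=12R_{ij}R_{ii}R_{jj}+4R_{ij}^3,\quad\partial_{ij}^4L=12e_4+O_\prec(\Lambda_{ij}),
\]
and all derivatives of $L$ are $O_\prec(1)$. By the chain rule, $\partial_{ij}^p(\Phi(X_r))$ is a sum of terms
\[
\nabla^k\Phi[\partial_{ij}^{n_1}L,\dots,\partial_{ij}^{n_k}L],\qquad n_1+\dots+n_k=p .
\]

\emph{Remainders and terms with $k\ge3$.} By \eqref{eq:derivs}, the diagonal remainders total $O_\prec(\kappa^{11})$. The off-diagonal terms with $k\ge3$ total
\[
O_\prec\big(N^{1-(p-k)/2}\kappa^{11}\big)
\]
times the average of the product of the norms of their arguments. This is negligible if $p-k=2$. If $p-k\le1$, at least two of the $n$'s equal $1$, so the average is $O_\prec(1/(N\delta))$ and the total is again negligible. The terms with $p=5$ and $k\le2$ total $O_\prec(N^{-1/2})$.

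\emph{Order $p=3$, $k\le2$.} Each term contains a factor $R_{ij}$. Replacing the diagonal entries of $R$ by $e_1$, dropping higher powers of $R_{ij}$, and replacing the third cumulant by $w_3N^{-3/2}$ costs $O_\prec(N^{-1/2}\delta^{-1})$. What remains is linear in $N^{-3/2}\sum_{i\ne j}R_{ij}$. This sum is $O(N^{-1/2}\delta^{-1})$ because $\|R\|\le1/\delta$. So these terms are negligible.

\emph{Order $p=4$, $k\le2$.} Only $\nabla\Phi[\partial_{ij}^4L]+3\nabla^2\Phi[\partial_{ij}^2L,\partial_{ij}^2L]$ is not $O_\prec(\Lambda_{ij})$. Up to negligible errors, the total is
\[
(w_4-3)\,\E\big(\nabla\Phi[e_4]+\nabla^2\Phi[e_2,e_2]\big).
\]

\emph{Order $p=2$.} Put $h_y=1/(z-y)\in\HH$. Up to negligible errors, the total is
\[
\E\nabla\Phi\Big[\frac{(\Tr R)^2+\Tr R^2}N+(w_2-2)e_2\Big]+\frac2N\sum_k\E\nabla^2\Phi[h_{\mu_k},h_{\mu_k}]+(w_2-2)\,\E\nabla^2\Phi[e_1,e_1].
\]
Apply \eqref{eq:count} to $y\mapsto h_y\otimes h_y$ in the nuclear norm. By the Cauchy--Schwarz inequality, $\int\|h_y\|_\HH\|\partial_yh_y\|_\HH\,\dd y\le C\delta^{-2}$. By \eqref{eq:cheb}, $\int h_y\otimes h_y\,\rho(y)\dd y=\sum_\ell e_\ell\otimes e_\ell$. The middle term is therefore $2\sum_\ell\E\nabla^2\Phi[e_\ell,e_\ell]$ up to a negligible error. In the same way, $N^{-1}\Tr R^2=\sum_{\ell\text{ even}}e_\ell+O_\prec(N^{-1}\delta^{-2})$.

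Insert these expressions into \eqref{eq:loop}. The terms $(\Tr R)^2/N$ cancel. The coefficient of $\E\nabla\Phi[e_\ell]$ is then $m_\ell$, and that of $\E\nabla^2\Phi[e_\ell,e_\ell]$ is
\[
2+(w_2-2)\mathbf 1_{\ell=1}+(w_4-3)\mathbf 1_{\ell=2}=s_\ell^2/\ell .
\]
Thus \eqref{eq:flow} is negligible, and Proposition \ref{prop:CLT} is proved. \qed

\section{Conclusion and Future Works}\label{sec:concl}

For real spiked Wigner matrices with SNR less than one, and under moment assumptions alone, we described the joint law of all the eigenvalues up to a root mean square error that is polynomially smaller than the spacing. At this resolution the LSS contain all the information in the spectrum, and the test of Chung and Lee cannot be improved.

It would be interesting to find the best exponent in Theorem \ref{thm:couple} for discrete noise, and to bound the largest error in place of the average one. The counting argument of Section \ref{sec:stat} uses only local laws and the independence of the entries, so it may also apply to sample covariance matrices, variance profiles and sparse graphs.

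\appendix

\section{Proof of Lemma \ref{lem:gap} and Lemma \ref{lem:zol}}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $M^{(i)}$ be $M$ without row and column $i$, and let $m^{(i)}$ be column $i$ without its diagonal entry. Let $y^{(i)}$ be a unit eigenvector for the $k$-th eigenvalue of $M^{(i)}$, which lies in $[\mu_{k+1},\mu_k]$. Pairing the equation $Mu_k=\mu_ku_k$ with $y^{(i)}$ gives
\[
|u_k(i)|\,|\langle y^{(i)},m^{(i)}\rangle|\le\mu_k-\mu_{k+1}.
\]
By delocalization, with high probability at least $N^{1-\epsilon}$ indices have $u_k(i)^2\ge1/(2N)$. If the gap is at most $N^{-5/4}$, each of them satisfies $\sqrt N|\langle y^{(i)},m^{(i)}\rangle|\le2N^{-1/4}$.

The vector $y^{(i)}$ is independent of $m^{(i)}$. It is delocalized, since $M^{(i)}$ is a multiple of a spiked Wigner matrix. By the Berry--Esseen theorem, the last inequality has probability $O(N^{-1/4})$ for each fixed $i$. Markov's inequality for the number of such $i$ finishes the proof.
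\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zol}]
Kantorovich duality \cite[Theorem 5.10]{Vi} gives functions with $f(x)-g(y)\le\frac14|x-y|^2$, with equality almost surely under an optimal coupling. In the ordered case we extend them symmetrically, which preserves the inequality by rearrangement. Put
\[
f^*(z)=\sup_x\big(f(x)-\tfrac12|x-z|^2\big),\qquad g_*(z)=\inf_y\big(g(y)+\tfrac12|y-z|^2\big).
\]
Then $f\le f^*\le g_*\le g$, the function $f^*+\frac12|z|^2$ is convex, and $g_*-\frac12|z|^2$ is concave.

Following the proof of Ilmanen's lemma (see \cite{Be}), let $\phi+\frac12|z|^2$ be the convex envelope of $g_*+\frac12|z|^2$. Then $f^*\le\phi\le g_*$, which gives the first inequality. The envelope is an infimum of averages of translates with mean zero shift, so $\phi-\frac12|z|^2$ is concave. Hence $\phi$ is $1$-smooth, and it is symmetric if $f$ and $g$ are.

At the midpoint $z$ of an optimally coupled pair $(x,y)$, the function $\phi$ touches $f(x)-\frac12|x-\cdot|^2$ from above. Thus $\nabla\phi(z)=(x-y)/2$ and $|\nabla\phi(x)|\le|x-y|$, which gives the second inequality.
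\end{proof}

\end{document}
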